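# Tight Limits on Non-Monetary Rate Control When an M/M/1 Server Must Infer the Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhao, Ray, and Hou steer selfish clients to optimal request rates by allocating delay as a function of those rates. We determine how far this approach can go when the server sees only the requests. We consider all work-conserving, size-blind M/M/1 schedulers that know the current busy period and the senders of the $n$ requests before it. Our results hold as the marginal value $P$ of capacity, measured in units of delay, tends to infinity. For a fixed number $N\ge2$ of identical clients, the least $n$ that can make the optimum a Nash Equilibrium is $(w_N+o(1))P$, where $w_N>0$ is explicit and $w_N\sim N/(2\ln N)$. With $n=0$, equilibria whose rates approach the optimal ones inflate delay by at least an explicit factor of order $(N/\ln N)^{1/4}$. For a growing population of identical clients with finite marginal utility and polynomially bounded $n$, the best fraction of the optimal net utility at a symmetric equilibrium follows a staircase with values $0,\frac12,\frac23,\frac34,\dots$. Serving the client with the fewest recent arrivals attains all three bounds at an exact equilibrium, after mixing with FIFO for the first. We do not claim that these equilibria are unique.**

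***Index Terms*— Rate control, non-monetary mechanism, delay allocation, moral hazard, heavy traffic, lower bounds.**

## I. Introduction

A server that cannot charge money can still charge delay. Zhao, Ray, and Hou [1] build a rate control mechanism on this idea. Their allocation rule maps the request rates to target queue lengths, chosen so that each client's marginal cost equals that of the whole system. Their maximum-relative-queue-length (MRQ) policy then enforces the targets in heavy traffic.

The incentive comes from the way the targets move when a client changes its rate. The server must therefore know the true rates. Asking is not enough, since a client can declare one rate and send at another. Measuring is slow: if the spare capacity is $\varepsilon$, a rate change of order $\varepsilon$ changes the delay by a constant factor, yet detecting it takes about $\varepsilon^{-2}$ requests. The analysis in [1] treats the rates as known and assumes that they change much more slowly than the queues.

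This paper asks what can be achieved from a limited record of arrivals. A scheduler has *memory $n$* if it knows the current busy period and the senders of the $n$ preceding requests. We study work-conserving, size-blind schedulers for the M/M/1 queue, as the marginal value $P$ of capacity grows. Our contributions are as follows.

1) For a fixed number $N\ge2$ of identical clients, we find the least memory with which the optimum can be a Nash Equilibrium, including the leading constant (Theorem 1). Memory zero does not suffice even for two clients.

2) For the same clients, we find the smallest equilibrium loss with memory zero (Theorem 2). The corresponding delay is $\Theta((N/\ln N)^{1/4})$ times the optimal delay, compared with $\sqrt N$ times under FIFO. The lower bound extends to heterogeneous clients.

3) We consider $N\approx(n+P^2)P^{\gamma}$ identical clients with finite marginal utility, where $n$ is polynomially bounded, $\gamma>0$, and $1/\gamma$ is not an integer. The best fraction of the optimal net utility at a symmetric equilibrium tends to $1-1/\lceil1/\gamma\rceil$ (Theorem 3). Under FIFO this fraction vanishes once $N\gg P$. For the best scheduler with memory zero, the threshold is $P^3$.

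The lower bounds hold even for schedulers designed with full knowledge of the utilities. The matching constructions use one policy, fewest-arrivals-first (FAF).

Section II discusses earlier work and Section III gives the model. Section IV bounds the marginal cost that a scheduler can impose, and Section V shows that FAF meets the bound. Sections VI and VII treat fixed and growing populations. Section VIII concludes.

## II. Related Work

Shenker [3] studied selfish Poisson sources at an exponential server. He showed that no discipline is efficient for all utilities, while Fair Share, the queueing form of serial cost sharing [4], is efficient for identical users. Moulin [5], Mosk-Aoyama and Roughgarden [6], and recently Egozcue [7] bounded the worst-case efficiency of such rules. The rule in [1] builds on Ray and Goldmanis [2]. Gai *et al.* [8] drop packets according to the total rate. These works specify cost shares as functions of the true rates. The obstacle we study is informational, and it already appears for identical clients. We know of no earlier bound on the memory needed to overcome it.

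Penalizing the flow that appears largest is an established idea, used in CHOKe [9] and by Gao, Jain, and Schulman [10]. FAF is a scheduling version of it, and our contribution is its optimality. Queues can also regulate themselves without knowing the parameters when each customer makes a single joining decision [11], [12]. Our clients instead choose hidden rates. Schedulers with memory zero are known as non-learning policies [13]. The value of memory has been studied for stability [14] and for admission control [15].

Several of our tools are classical. Likelihood ratios underlie both the theory of moral hazard [16] and sensitivity analysis of queues [17]. In heavy traffic FAF becomes a rank-order tournament [18] that penalizes one loser [19]. As in [1], we prove state space collapse by a drift argument [20].

## III. System Model

There are $N\ge2$ clients. Client $i$ sends a Poisson stream of requests at a rate $\lambda_i\ge0$ of its choice. Put $\Lambda:=\sum_i\lambda_i$ and $\varepsilon:=1-\Lambda$. As in [1], overload is excluded, so only choices with $\Lambda<1$ are allowed.

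Service times are exponential with mean one, and the server is work-conserving and does not see them. We model this by a Poisson clock of rate one. Whenever the clock rings and the system is nonempty, the scheduler picks a request, which departs.

**Definition 1:** A scheduler has *memory $n$* if its picks are a function of

- the senders of the $n$ requests preceding the current busy period,
- all events so far in that period, timed from its start, and
- a random seed drawn at its start.

The function may depend on the utilities and may treat clients differently, but it does not change when a client changes its rate.

FIFO, LIFO, static priorities, and generalized processor sharing have memory zero. So does MRQ with fixed targets, such as targets computed from declared rates.

All expectations are in steady state. Let $Q_i$ be the number of requests of client $i$ in the system, and let $Q:=\sum_iQ_i$. By Little's law, the disutility of client $i$ is $c_i(\boldsymbol\lambda):=\mathbb E Q_i=\lambda_iD_i$, where $D_i$ is its mean delay. The mean delay over all requests is $1/\varepsilon$. The total net utility is
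$$W(\boldsymbol\lambda):=\sum_iU_i(\lambda_i)-\Lambda/\varepsilon .$$
Let $\boldsymbol\lambda^*$ maximize $W$, with value $W^*$.

**Definition 2:** A vector $\boldsymbol\lambda$ is a *Nash Equilibrium* if no client $i$ can increase $U_i-c_i$ by changing its own rate. It is *symmetric* if all rates are equal.

Let $T$ be the age of the current busy period and $B$ the number of arrivals in it. Both are zero when the system is empty. Put $A:=n+B$. Let $A_i$ and $B_i$ count the requests of client $i$ among the last $A$ and the last $B$ arrivals, so that $Q_i\le B_i\le A_i$.

The process $Q$ does not depend on the scheduler and is independent of the senders' identities. Hence, given $(Q,B,T)$, the vector $[A_i]$ is multinomial with $A$ trials and probabilities $\lambda_i/\Lambda$.

We write $a\ll b$ for $a/b\to0$, and $\mathbb E[F;E]$ for $\mathbb E[F\mathbf 1_E]$.

## IV. A Bound on Marginal Delay Cost

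We first describe how much data a busy period holds.

**Lemma 1:** *For $0<\varepsilon<1$,*
$$\mathbb E\exp\big(\varepsilon Q/4+\varepsilon^2(B+T)/10\big)\le5 .\tag{1}$$
*As $\varepsilon\to0$, the pair $(\varepsilon Q,\varepsilon^2B)$ converges in law to a pair $(X,Y)$ of positive random variables with*
$$\mathbb E e^{-aX-bY}=\frac1{a+r(b)},\qquad r(b):=\frac{1+\sqrt{1+4b}}2 .\tag{2}$$
*Moreover, $\mathbb EX=1$, $\mathbb E[XY]=2$, and $\mathbb E[X\sqrt Y]=\kappa_0:=32/(15\sqrt\pi)$.*

*Proof:* See Appendix A. ∎

Next we compute marginal costs. Write $\partial_i:=\partial/\partial\lambda_i$.

**Lemma 2:** *Fix a scheduler with memory $n$ and positive rate vectors $\boldsymbol\lambda,\boldsymbol\lambda'$. Let $F\ge0$ be a function of the information in Definition 1 that vanishes when $Q=0$. Then*
$$\mathbb E_{\boldsymbol\lambda'}F=\mathbb E_{\boldsymbol\lambda}\Big[F\,\frac{\varepsilon'}{\varepsilon}\Big(\frac{\Lambda}{\Lambda'}\Big)^{n}e^{-(\Lambda'-\Lambda)T}\prod_i\Big(\frac{\lambda_i'}{\lambda_i}\Big)^{A_i}\Big].\tag{3}$$
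*Each $c_i$ is smooth at positive rate vectors, and with $\Delta_i:=A_i/\lambda_i-A/\Lambda$,*
$$\partial_ic_i=\mathbb E\big[Q_i\,(A_i/\lambda_i-T-1/\varepsilon-n/\Lambda)\big],\tag{4}$$
$$\sum_i\partial_ic_i=\varepsilon^{-2}+\sum_i\mathbb E[Q_i\Delta_i].\tag{5}$$

*Proof:* Busy periods opened by client $j$ start at rate $\varepsilon\lambda_j$. The $n$ preceding senders are independent, with probabilities $\lambda_i/\Lambda$. The arrivals in the next $T$ time units have density $e^{-\Lambda T}$ times one factor $\lambda_i$ for each request of client $i$. The laws of the clock and the seed do not involve $\boldsymbol\lambda$.

On $\{Q>0\}$, the scheduler's information therefore has density $\varepsilon\Lambda^{-n}e^{-\Lambda T}\prod_i\lambda_i^{A_i}$ with respect to a measure that does not depend on $\boldsymbol\lambda$. This gives (3). By (1) we may differentiate under the expectation, which gives smoothness and (4).

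The same computation with $F=Q$ gives, for each $j$,
$$\varepsilon^{-2}=\mathbb E[Q(A_j/\lambda_j-T-1/\varepsilon-n/\Lambda)].$$
Averaging with weights $\lambda_j/\Lambda$ replaces $A_j/\lambda_j$ by $A/\Lambda$. Subtracting the result from the sum of (4) gives (5). ∎

An interior optimum can be an equilibrium only if $\partial_ic_i=\varepsilon^{-2}$ for every $i$. The first term of (5) supplies one of the $N$ required units. The rest must come from placing the backlog on clients whose counts happen to be high.

Let $Z_1,\dots,Z_N$ be independent standard normal variables, independent of $(X,Y)$. For a positive probability vector $\boldsymbol p$ and $w\ge0$, define
$$\kappa(w):=\mathbb E\big[X\sqrt{Y+w}\big],\qquad \theta(\boldsymbol p,w):=\frac1N\Big(1+\kappa(w)\,\mathbb E\max_i\frac{Z_i}{\sqrt{p_i}}\Big).$$

**Lemma 3:** *Fix $N$. Let $\boldsymbol\lambda\to\boldsymbol p$ and $n\varepsilon^2\to w<\infty$. For any sequence of schedulers with memory $n$,*
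$$\limsup\ \frac{\varepsilon^2}N\sum_i\partial_ic_i\le\theta(\boldsymbol p,w).$$

*Proof:* In (5), use $\sum_iQ_i\Delta_i\le Q\max_i\Delta_i$. By Lemma 1 and the multinomial central limit theorem, jointly with $\varepsilon Q\Rightarrow X$,
$$\varepsilon\Delta_i\Rightarrow\sqrt{Y+w}\,\Big(\frac{Z_i}{\sqrt{p_i}}-\sum_j\sqrt{p_j}Z_j\Big).$$
The sum over $j$ is common to all $i$ and has mean zero. Since $\mathbb E[\Delta_i^2\mid Q,B]\le A/(\Lambda\lambda_i)$, (1) shows that $\varepsilon^2Q\max_i\Delta_i$ has bounded second moment. Its mean therefore converges to $\kappa(w)\,\mathbb E\max_iZ_i/\sqrt{p_i}$. ∎

For uniform $\boldsymbol p$, put $m_N:=\mathbb E\max_iZ_i$ and write
$$\theta_N(w):=\frac{1+\kappa(w)\sqrt N\,m_N}{N}.$$
Jensen's inequality under the probability measure weighted by $X$ gives
$$\kappa_0^2+w\le\kappa(w)^2\le2+w,\qquad \kappa_0^2=1.448\ldots\tag{6}$$
With $\Phi$ the normal distribution function, Cauchy–Schwarz gives the classical bound [21]
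$$m_N=\mathbb E\big[Z_1(N\Phi(Z_1)^{N-1}-1)\big]\le\frac{N-1}{\sqrt{2N-1}} .$$
Since $\kappa_0^2<3/2\le(2N-1)/N$, it follows that $\theta_N(0)<1$ for every $N\ge2$.

Hence there is a unique $w_N>0$ with $\theta_N(w_N)=1$. By (6),
$$\frac{(N-1)^2}{Nm_N^2}-2\le w_N\le\frac{(N-1)^2}{Nm_N^2}-\kappa_0^2 .\tag{7}$$
As $N\to\infty$ we have $m_N^2\sim2\ln N$, so $w_N\sim N/(2\ln N)$ and $\theta_N(0)\sim\kappa_0\sqrt{2\ln N/N}$.

## V. Fewest-Arrivals-First Scheduling

At equal rates, Lemma 3 is tight if almost the whole backlog belongs to the client with the largest count. This suggests the following policy.

**Definition 3 (FAF):** Among the clients with $Q_i>0$, FAF chooses one with the smallest $A_i$, breaking ties uniformly at random, and serves its oldest request.

FAF uses no knowledge of rates or utilities. Its state collapses onto the queue of the current leader.

**Lemma 4:** *Fix $N$ and $\eta>0$, and let $\boldsymbol\lambda\to(1/N,\dots,1/N)$. Let $E_j$ be the event that $A_j-A_i\ge\eta/\varepsilon$ for all $i\ne j$. Under FAF with any memory, $\varepsilon\,\mathbb E[Q-Q_j;E_j]\to0$.*

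*Proof:* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. Put
$$\psi:=\prod_{i\ne j}\chi\big(\varepsilon(A_j-A_i)\big),\qquad S:=Q-Q_j .$$
An arrival of client $l$ changes $\psi$ by some $\delta_l=O(\varepsilon)$. Adding a constant to all counts leaves $\psi$ unchanged, so Taylor's formula gives $\sum_l\delta_l=O(\varepsilon^2)$. Thus $\sum_l\lambda_l\delta_l=o(\varepsilon)$, uniformly over states.

A ring changes the counts only if it empties the system, and then $S=0$ afterwards. If $\psi>0$ and $S>0$, client $j$ is the strict leader and a ring reduces $S$. The drift of $S^2\psi$ is therefore at most
$$\psi\big[(1-\lambda_j)(2S+1)-(2S-1)\big]+o(\varepsilon)S^2+O(\varepsilon)(2S+1).$$
This is at most $-2\lambda_j\psi S+o(\varepsilon)Q^2+O(1+\varepsilon Q)$. The mean drift is zero in steady state, so (1) gives $\mathbb E[\psi S]=o(1/\varepsilon)$. Finally, $\psi=1$ on $E_j$. ∎

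An equilibrium must also withstand large deviations. Let every client other than client 1 send at rate $\lambda_0:=(1-\varepsilon)/N$, and let $c(\lambda_1)$ be the disutility of client 1. We say that the *tangent property* holds if
$$c(\lambda_1)\ge c(\lambda_0)+c'(\lambda_0)(\lambda_1-\lambda_0)\quad\text{for all }\lambda_1\in[0,\lambda_0+\varepsilon).\tag{8}$$
Suppose the scheduler treats clients symmetrically and they share a concave utility $U$. Then (8) and $U'(\lambda_0)=c'(\lambda_0)$ make the equal rates a Nash Equilibrium.

**Proposition 1:** *Fix $N$ and $w\ge0$ with $\theta_N(w)\le6/5$. Let $\varepsilon\to0$ and $n\varepsilon^2\to w$. Under FAF with memory $n$, we have $\varepsilon^2c'(\lambda_0)\to\theta_N(w)$, and (8) holds for all sufficiently small $\varepsilon$.*

*Proof:* See Appendix B. ∎

## VI. Rate Control With a Fixed Number of Clients

In this section $N$ is fixed and $P\to\infty$.

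**Assumption A:** $U_i=Pu_i$, where each $u_i$ is fixed, strictly increasing, strictly concave, and continuously differentiable on $(0,1]$, and $u_i(0):=u_i(0+)\ge-\infty$. There is a positive probability vector $\boldsymbol p$ with $u_i'(p_i)=1$ for all $i$.

Thus $\boldsymbol p$ is the best division of capacity when delay is ignored. For identical clients it is uniform. The weighted logarithmic utilities simulated in [1] have this form.

Define the *gap* as the shortfall from a server with no delay:
$$\operatorname{gap}(\boldsymbol\lambda):=P\sum_iu_i(p_i)-W(\boldsymbol\lambda)=P\varepsilon+\frac1\varepsilon-1+P\sum_i\xi_i(\lambda_i),\tag{9}$$
where $\xi_i(\lambda):=u_i(p_i)+\lambda-p_i-u_i(\lambda)\ge0$. At $\boldsymbol\lambda=(1-\varepsilon)\boldsymbol p$ we have $\xi_i=o(\varepsilon)$. Hence the optimum has gap $(2+o(1))\sqrt P$, spare capacity $\varepsilon^*\sim P^{-1/2}$, and mean delay $(1+o(1))\sqrt P$. It also satisfies $\boldsymbol\lambda^*\to\boldsymbol p$ and $U_i'(\lambda_i^*)=(\varepsilon^*)^{-2}$.

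**Theorem 1:** *Under Assumption A with identical clients, let $n^*(P)$ be the least $n$ for which some scheduler with memory $n$ has $\boldsymbol\lambda^*$ as a Nash Equilibrium. Then*
$$n^*(P)=(w_N+o(1))\,P .$$

*Proof:* Write $\varepsilon=\varepsilon^*$. Suppose $n^*/P\to w<w_N$ along a subsequence. The first-order conditions give $\partial_ic_i=\varepsilon^{-2}$ for all $i$. Lemma 3 then gives $1\le\theta_N(w)$, a contradiction.

Conversely, fix $w>w_N$ with $\theta_N(w)\le6/5$, and let $n=\lceil wP\rceil$. By strict concavity, $\boldsymbol\lambda^*$ is symmetric. For large $P$, Proposition 1 shows that FAF satisfies (8) with $c'(\lambda_0)>\varepsilon^{-2}$. Under FIFO, $c(\lambda_1)=\lambda_1/(1-\Lambda)$ is convex, so (8) holds, and $c'(\lambda_0)=\varepsilon^{-1}+\lambda_0\varepsilon^{-2}<\varepsilon^{-2}$.

At the start of each busy period, toss a biased coin to choose between the two policies. The disutilities mix linearly, so (8) is preserved. A suitable bias gives $c'(\lambda_0)=\varepsilon^{-2}=U'(\lambda_0)$. Thus $n^*\le\lceil wP\rceil$ for large $P$, and we let $w\downarrow w_N$. ∎

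**Theorem 2:** *Suppose Assumption A holds and $\theta:=\theta(\boldsymbol p,0)<1$, as is always the case for identical clients.*

*(a) For any schedulers with memory $n=o(P)$ and any of their Nash Equilibria,*
$$\operatorname{gap}\ge\big(\theta^{1/2}+\theta^{-1/2}-o(1)\big)\sqrt P .$$
*If the equilibrium rates tend to $\boldsymbol p$, their mean delay is at least $(\theta^{-1/2}-o(1))\sqrt P$.*

*(b) For identical clients and all large $P$, FAF with memory zero has a symmetric Nash Equilibrium that attains both bounds asymptotically.*

*Proof:* (a) Suppose $\boldsymbol\lambda\to\boldsymbol p$, and put $t:=\varepsilon\sqrt P$. The first-order conditions give $\partial_ic_i=(1+o(1))P$.

By (5), Cauchy–Schwarz, (1), and the variance bound in the proof of Lemma 3, we have $P=O(\varepsilon^{-2}+\sqrt n/\varepsilon)$. That is, $t^2=O(1)+o(t)$. So $t$ is bounded and $n\varepsilon^2\to0$. Lemma 3 now gives $t^2\le\theta+o(1)$, which is the delay bound.

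For the gap, it suffices to consider subsequences on which it is $O(\sqrt P)$. There, (9) and strict concavity force $\boldsymbol\lambda\to\boldsymbol p$. By (9), $\operatorname{gap}/\sqrt P\ge t+1/t-o(1)$. The bound follows because $t+1/t$ is decreasing on $(0,1]$.

(b) The ratio $c'(\lambda_0)/u'(\lambda_0)$ is continuous in $\varepsilon\in(0,1/2]$. By Proposition 1 it is asymptotic to $\theta/\varepsilon^2$. For every large $P$ it therefore equals $P$ at some $\varepsilon\sim\sqrt{\theta/P}$. By (8) these equal rates form an equilibrium, and (9) gives the gap. ∎

*Remark:* Under FIFO, the symmetric equilibrium solves $Pu'(\lambda_0)=\varepsilon^{-1}+\lambda_0\varepsilon^{-2}$, so its delay is asymptotic to $\sqrt{NP}$. The limiting ratios of equilibrium delay to optimal delay are as follows.

| $N$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| FIFO | 1.41 | 3.16 | 10 | 31.6 |
| FAF with memory zero (best possible) | 1.01 | 1.21 | 1.79 | 2.84 |

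The delay simulations in [1] correspond to $N=10$ and $P=1000$. By (7), $1.42<w_{10}<1.98$. The leading term in Theorem 1 is then between about 1400 and 2000 requests.

## VII. Rate Control With Many Clients

For fixed $N$, the losses above are of lower order than $P$. When the population grows, a constant fraction of the net utility is at stake.

**Assumption B:** $U_i=Pu$ for all $i$, where $u$ is fixed, concave, and continuously differentiable on $[0,1]$, with $u(0)=0$ and $u'(0)=1$. Both $N$ and $n$ may depend on $P$, and $N\to\infty$ as $P\to\infty$.

Here $W\le P\Lambda-\Lambda/\varepsilon$. Equal rates with $\varepsilon=P^{-1/2}$ show that $W^*\sim P$. Put $M:=n+P^2$.

**Theorem 3:** *Under Assumption B, fix an integer $k\ge1$.*

*(a) For any schedulers with memory $n$, any Nash Equilibria with $\max_i\lambda_i\ll P^{-1/k}/M$ satisfy*
$$W/W^*\le1-1/k+o(1).$$
*In particular, this holds for all symmetric equilibria if $N/M\gg P^{1/k}$.*

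*(b) Suppose $k\ge2$, $n\le P^d$ for a constant $d$, and $P^{1/k}\ll N/M\ll P^{1/(k-1)}$. For all large $P$, FAF with memory $n$ has a symmetric Nash Equilibrium with $W/W^*=1-1/k+o(1)$.*

*Proof:* (a) The claim is immediate along subsequences with $\Lambda\to0$, so assume that $\Lambda$ is bounded away from zero. Each client can secure net utility zero by not sending. Hence $W\ge0$, which gives $1/\varepsilon\le P$.

Discard the clients with rate zero, and put $\lambda_{\max}:=\max_i\lambda_i$. The first-order conditions and (4) give
$$(1-o(1))P\Lambda=\sum_i\lambda_i\partial_ic_i\le\mathbb E\sum_iQ_iA_i\le\frac{k\Lambda}\varepsilon+\mathbb E\sum_iB_i(A_i-k)^+ .$$
Condition on $B$ and on the sender $i$ of one given request of the current busy period. Then $A_i-1$ is binomial with parameters $A-1$ and $\lambda_i/\Lambda$. Also $(A_i-k)^+\le\binom{A_i-1}{k}$, whose conditional mean is at most $(A\lambda_{\max}/\Lambda)^k$. By (1), the last term above is at most
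$$\mathbb E\big[B\,(A\lambda_{\max}/\Lambda)^k\big]=O\big(P^2(M\lambda_{\max})^k\big)=o(P).$$
Thus $\Lambda/\varepsilon\ge P\Lambda/k-o(P)$, and $W\le(1-1/k+o(1))P$.

(b) See Appendix C. ∎

Taking $N=\lfloor MP^\gamma\rfloor$ and $k=\lceil1/\gamma\rceil$ gives the staircase stated in Section I.

*Remark:* In the range of part (b), clients seen $k$ times are numerous enough to hold the entire backlog, while clients seen $k+1$ times are not. Near the equilibrium a client's disutility is therefore asymptotically proportional to $\lambda_i^k$, so delay consumes a fraction $1/k$ of its utility.

Under FIFO, the first-order condition and $1/\varepsilon\le P$ give $1/\varepsilon\sim P$ at the symmetric equilibrium whenever $N\gg P$. Then $W=o(P)$. With known rates, Fair Share attains $W^*$ for every $N$ [3].

## VIII. Conclusions

Delay can replace money only to the extent that the server can tell who is sending more. For identical clients at a work-conserving, size-blind M/M/1 server, we have found the asymptotic memory needed to support the optimum and the least loss without memory. For large populations we have found the best efficiency at a symmetric equilibrium, away from the edges of the steps.

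Our constructions do not exclude additional equilibria, whereas efficiency in [1] also requires uniqueness. The lower bounds apply to that stronger requirement as well, but we do not know whether they remain tight for it. Schedulers that idle or drop requests, and general service times, are also left open.

## Appendix A: Proof of Lemma 1

We have $\Pr(Q=q)=\varepsilon\Lambda^q$, and the process $Q$ is reversible. Given $Q=q$, the reversed path runs for time $T$ and makes $B$ downward steps until it reaches zero. So $(B,T)$ is a sum of $q$ independent copies of the number served in, and the length of, a busy period.

Let $\varphi:=\mathbb E[z^{\text{number}}e^{s\cdot\text{length}}]$. By first-step analysis, $\varphi$ is the smallest nonnegative solution of $(1+\Lambda-s)\varphi=z+\Lambda\varphi^2$. Thus
$$2\Lambda\varphi=1+\Lambda-s-\sqrt{(1+\Lambda-s)^2-4\Lambda z}.$$
For $s=\varepsilon^2/10$ and $z=e^s$, the discriminant is at least $\varepsilon^2-4s-4(e^s-1)>0$, and $\Lambda\varphi\le1-\varepsilon/2$. The left side of (1) is then
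$$\varepsilon\sum_q(\Lambda\varphi e^{\varepsilon/4})^q\le\frac{\varepsilon}{1-e^{-\varepsilon/4}}\le5 .$$

For $s=0$ and $z=e^{-b\varepsilon^2}$, we get $\Lambda\varphi=1-\varepsilon r(b)+o(\varepsilon)$. Hence
$$\mathbb Ee^{-a\varepsilon Q-b\varepsilon^2B}=\frac{\varepsilon}{1-\Lambda\varphi e^{-a\varepsilon}}\to\frac1{a+r(b)} .$$
The limit tends to zero as either $a$ or $b$ grows, so $X,Y>0$ almost surely.

Differentiating in $a$ gives $\mathbb E[Xe^{-bY}]=r(b)^{-2}$, so $\mathbb EX=1$ and $\mathbb E[XY]=2$. Finally, integrating by parts and substituting $b=r(r-1)$,
$$\mathbb E[X\sqrt Y]=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-r(b)^{-2}}{b^{3/2}}\,db=\frac2{\sqrt\pi}\int_1^\infty\frac{dr}{r^{7/2}\sqrt{r-1}}=\frac{32}{15\sqrt\pi}.\qquad∎$$

## Appendix B: Proof of Proposition 1

Write $\theta:=\theta_N(w)$ and $f_\varepsilon(x):=\varepsilon\,c(\lambda_0+\varepsilon x)$ for $-\lambda_0/\varepsilon\le x<1$. We must show that $f_\varepsilon'(0)\to\theta$ and that $f_\varepsilon$ lies above its tangent at zero. Let $G$ be the distribution function of $\max_{i\ge2}Z_i-Z_1$.

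*Step 1: The limit.* We claim that if $x_\varepsilon\to x<1$, then
$$f_\varepsilon(x_\varepsilon)\to f(x):=\frac1{1-x}\,\mathbb E\Big[X\,G\Big(x\sqrt{N\big(w+Y/(1-x)^2\big)}\Big)\Big].\tag{10}$$
After the deviation the spare capacity is $\varepsilon'=\varepsilon(1-x_\varepsilon)$. Define the events $E_j$ of Lemma 4 using $\varepsilon'$. That lemma gives
$$\varepsilon'\mathbb E[Q;E_1]-o(1)\le\varepsilon'\mathbb EQ_1\le\varepsilon'\mathbb E\Big[Q;\bigcap_{j\ne1}E_j^c\Big]+o(1).\tag{11}$$
By Lemma 1, $(\varepsilon'Q,\varepsilon'^2A)\Rightarrow(X,Y')$, where $Y':=Y+w(1-x)^2$. Jointly with this, the central limit theorem gives, for $i\ne1$,
$$\varepsilon'(A_1-A_i)\Rightarrow\frac{xY'}{1-x}+\sqrt{Y'/N}\,(Z_1-Z_i).$$
Ties have probability zero in the limit, and $\varepsilon'Q$ is uniformly integrable. Letting $\varepsilon\to0$ and then $\eta\to0$ in (11) proves (10).

If instead $x_\varepsilon\to1$, the conditional mean of $\varepsilon'(A_1-A_i)$ tends to infinity in probability, while its conditional variance is tight. Then $\Pr(E_1)\to1$, and (11) gives $f_\varepsilon(x_\varepsilon)\to\infty$.

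*Step 2: The limit lies above its tangent.* The density of $G$ is
$$g(z)=\frac{N-1}{2\pi}\,e^{-z^2/4}\int e^{-t^2}\Phi(t+z/2)^{N-2}\,dt .$$
We have $G(0)=1/N$. Differentiating with respect to the mean of $Z_1$ gives $g(0)=\mathbb E[Z_1;Z_1=\max_iZ_i]=m_N/N$.

The formula shows that $g$ is nondecreasing on $(-\infty,0]$, so $G$ is convex there. By Prékopa's theorem that marginals of log-concave functions are log-concave, $g$ and $1-G$ are log-concave. Hence $1-G(z)\le(1-1/N)e^{-\beta z}$, where $\beta:=g(0)N/(N-1)$. Using convexity for $z\le0$ and this bound for $z\ge0$, we obtain
$$G(z)\ge\frac1N+g(0)\Big(z-\frac{\beta z^2}2\Big)\quad\text{for all }z.\tag{12}$$

For either sign of $x<1$, the argument of $G$ in (10) is at least $x\sqrt{N(w+Y)}$. Put $h:=\theta-1/N=g(0)\sqrt N\kappa(w)$. Monotonicity of $G$ and (12) give
$$(1-x)f(x)\ge\frac1N+hx-\frac{hx^2}{2}\cdot\frac{hN}{N-1}\cdot\frac{2+w}{\kappa(w)^2}.$$
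We have $hN/(N-1)\le7/5$ because $\theta\le6/5$. By (6), $(2+w)/\kappa(w)^2\le2/\kappa_0^2<7/5$. The product of these two factors is less than $2$, so $(1-x)f(x)\ge1/N+hx(1-x)$. Equivalently,
$$f(x)\ge\frac1N+\theta x+\frac{x^2}{N(1-x)},\tag{13}$$
with equality at $x=0$.

*Step 3: Convergence of derivatives.* By (3), $f_\varepsilon(x)=\varepsilon\,\mathbb E[Q_1\ell(x)]$, where the expectation is at equal rates and
$$\ell(x):=(1-x)\Big(1+\frac{\varepsilon x}{1-\varepsilon}\Big)^{-n}e^{-\varepsilon xT}\Big(1+\frac{\varepsilon x}{\lambda_0}\Big)^{A_1}.$$
Let $x$ be complex, with real part $a$ and $|x|\le\rho\le1/2$. For $v>0$ and real $y$ we have $v\le|v+\mathrm iy|\le ve^{y^2/(2v^2)}$. For small $\varepsilon$ it follows that
$$|\ell(x)|\le2\,\ell(a)\exp(C\varepsilon^2\rho^2A),$$
where $C$ depends only on $N$.

By (3) again, $\varepsilon\,\mathbb E[Q_1|\ell(x)|]$ is at most the mean of $2\varepsilon Q\exp(C\varepsilon^2\rho^2A)$ under the real deviation $a$. For a small fixed $\rho$, this is uniformly bounded, by (1) and because $n\varepsilon^2$ is bounded. So the $f_\varepsilon$ are analytic and uniformly bounded on a fixed disc.

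By Vitali's theorem and Step 1, they converge near zero together with all derivatives. Now (13) gives $f'(0)=\theta$ and $f''(0)\ge2/N$. Hence $f_\varepsilon'(0)\to\theta$, and for small $\varepsilon$ the function $f_\varepsilon$ is convex on a fixed neighborhood of zero.

*Step 4: All deviations.* The tangent property holds on that neighborhood by convexity. If it failed elsewhere in $[-2,1)$ for arbitrarily small $\varepsilon$, a convergent subsequence of failure points would contradict Step 1 and (13). For $x<-2$ the tangent is negative once $\varepsilon$ is small, because $\theta>1/N$, whereas $f_\varepsilon\ge0$. ∎

## Appendix C: Proof of Theorem 3(b)

We may assume $d\ge2$. Let $\varepsilon=t/P$ with $t\in[1,k+1]$. All estimates below are uniform in $t$.

Let the other clients send at rate $\lambda_0=(1-\varepsilon)/N$ and client 1 at rate $x\lambda_0$. By symmetry $c(\lambda_0)=\lambda_0/\varepsilon$. Put
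$$f(x):=c(x\lambda_0)/c(\lambda_0)=\varepsilon xD_1 .$$
In Steps 1–3, expectations are at equal rates, and $\hat{\mathbb E}F:=\mathbb E[Q_1F]/\mathbb EQ_1$, with associated probability $\widehat{\Pr}$. By (3),
$$f(x)=\hat{\mathbb E}\big[x^{A_1}e^{-(x-1)\lambda_0T}\big]\Big(1+\frac{x-1}N\Big)^{-n}\Big(1-\frac{(x-1)\lambda_0}\varepsilon\Big).\tag{14}$$
By symmetry, the law of $T$ under $\widehat{\Pr}$ is its $Q$-weighted law. So (1) gives
$$\hat{\mathbb E}e^{\varepsilon^2T/10}=O(1).\tag{15}$$

*Step 1: Counts below $k$ are negligible.* Let $H:=\sum_iQ_i\mathbf 1\{A_i<k\}$, and let $\sigma$ be the fraction of clients with $A_i\ge k-1$. The variable $H$ increases only by unit steps, at rate at most $1-\sigma$. If $H>0$, every ring reduces it. The drift of $H^2$ is thus at most
$$(1-\sigma)(2H+1)-(2H-1)\le2-2\sigma H,$$
and so $\mathbb E[\sigma H]\le1$.

By Lemma 1, $A/M$ is bounded above and away from zero in probability. Given such an $A$, the variable $N\sigma$ has mean of order $N(M/N)^{k-1}\gg N\varepsilon$, and $N\varepsilon\to\infty$. Its variance is at most its mean, because increasing functions of two distinct multinomial counts are negatively correlated. Therefore $\sigma/\varepsilon\to\infty$ in probability.

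For every fixed $J>0$,
$$\varepsilon\,\mathbb EH\le1/J+\varepsilon\,\mathbb E[Q;\sigma<J\varepsilon]=1/J+o(1).$$
Hence $\widehat{\Pr}(A_1<k)=\mathbb EH/\mathbb EQ\to0$.

*Step 2: Counts above $k$ are negligible.* Fix $R\ge1$. Use $Q_1\le B_1$ and condition on one request, as in part (a). With $A'$ binomial with parameters $A-1$ and $1/N$,
$$\hat{\mathbb E}[R^{A_1};A_1>k]\le\frac\varepsilon\Lambda\,\mathbb E[BR^{1+A'};A'\ge k]\le\frac{\varepsilon R}\Lambda\,\mathbb E\Big[B\Big(\frac{RA}N\Big)^ke^{RA/N}\Big].$$
By (1), this is $O(P(M/N)^k)=o(1)$.

We have $\lambda_0\ll\varepsilon^2$ and $n\ll N$. Steps 1 and 2, (14), (15), and Cauchy–Schwarz now show that $f(x)\to x^k$ uniformly on each bounded complex disc. On each such disc $f$ is analytic for large $P$, so its derivatives converge too.

*Step 3: Moderate deviations.* Let $K\ge1$ be the constant chosen in Step 4. For $1\le x\le KN/M$,
$$(x-1)\lambda_0\le K\varepsilon^2,\qquad\Big(1+\frac{x-1}N\Big)^{-n}\ge e^{-K}.$$
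By (14), (15), and Step 1, $f(x)\ge\zeta x^k$ on this range for a constant $\zeta>0$. Since $k\ge2$, there is a constant $R\ge2$ such that $f(x)\ge(k+1)x$ for $R\le x\le KN/M$.

*Step 4: Large deviations.* Let $x\ge KN/M$ be any allowed deviation, and work in the steady state that it induces. The spare capacity is at most $\varepsilon$. By Lemma 1 there is an $\eta>0$, independent of $K$ and $x$, such that for large $P$ we have $Q\ge\eta P$ and $A\ge\eta M$ with probability at least $0.9$.

On this event the conditional mean $a$ of $A_1$ is at least $K\eta/2$. Choose $K\ge1$ so that $K\eta/2\ge40k(d+2)$. By Chebyshev's inequality, $A_1\ge a/2$ with conditional probability at least $0.9$.

Every other count has conditional mean $a/x$. By the Chernoff bound, it reaches $a/4$ with probability at most $(12/x)^{a/4}$. Since $x\ge P^{1/k}$ and $N\le2P^{d+1}$, the probability that any other count does so tends to zero.

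Poisson arrivals see the steady state. So with probability at least $0.7$, an arriving request of client 1 finds $Q\ge\eta P$ and finds $A_1$ ahead of every other count by at least two.

Consider the next $\tau:=(2k+2)/\varepsilon$ time units. The probability that some other client sends two requests in this window is at most $N(\tau/N)^2\to0$. Otherwise client 1 remains the strict leader throughout the part of the window in which the tagged request is present. That request can then leave only after the $Q$ earlier requests and all new requests of other clients have left. This requires the number of rings to exceed the number of other clients' arrivals by at least $\eta P$.

That difference has independent increments, drift $\varepsilon+\lambda_0\le2\varepsilon$, and variance at most $2$ per unit time. By Doob's inequality, its maximum over the window is $O(\sqrt P)$ in probability. The request therefore stays for time $\tau$ with probability at least $1/2$. Thus $D_1\ge(k+1)/\varepsilon$, and again $f(x)\ge(k+1)x$.

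*Step 5: The equilibrium.* The first-order condition $Pu'(\lambda_0)=c'(\lambda_0)$ reads $t\,u'(\lambda_0)=f'(1)$. Both sides are continuous in $t\in[1,k+1]$, and they converge uniformly to $t$ and $k$, respectively. For large $P$ there is thus a solution $t=k+o(1)$.

The function $x^k$ has positive second derivative at $1$ and lies strictly above its tangent at $1$ elsewhere on $[0,R]$. By Step 2, $f$ lies above its own tangent at $1$ on $[0,R]$ for large $P$. For $x\ge R$ that tangent is at most $(k+1)x$, so Steps 3 and 4 apply. This proves (8), and the equal rates form a Nash Equilibrium. Its total net utility is
$$W=NPu(\lambda_0)-\frac{1-\varepsilon}{\varepsilon}=\Big(1-\frac1k+o(1)\Big)P.\qquad∎$$
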